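# A Short Convergence Proof for Retrospective Approximation in One Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Retrospective approximation (RA) estimates the unique root of an equation on the real line by solving Monte Carlo equations with growing sample sizes and vanishing tolerances. Chen and Schmeiser (2001) proved that two versions converge with probability 1. For dependent sampling (DRA), they assume a strongly consistent estimator and one of three conditions: monotone sample paths, uniform convergence to a monotone function, or a single crossing of the target. For independent sampling (IRA), they assume that the expected absolute errors of the sample-path roots are summable. We give a short, self-contained proof of both theorems. The crossing roots form the intersection of two closed sets that cover the line, so their existence follows from connectedness. A comparison at two fixed points then handles all three conditions, with no continuity assumption. The same argument removes the summability condition from IRA when the sample sizes are deterministic and the observations are independent, identically distributed, unbiased, nondecreasing, and of finite variance.

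## 1 INTRODUCTION

In stochastic root finding, an equation must be solved although its left side can be observed only through simulation. We consider the one-dimensional problem.

**Stochastic Root-Finding Problem:**

**Given:** a target $\gamma\in\mathbb R$ and a simulation that returns, for any point $x$ and sample size $m$, an estimate $\bar y_m(x)$ of $g(x)$, where $g:\mathbb R\to\mathbb R$ is unknown.

**Find:** the point $x^*$, assumed to exist and be unique, at which $g(x^*)=\gamma$.

Quantile estimation is an example. There $g$ is a distribution function and $\bar y_m$ is an empirical distribution function. The equation $\bar y_m(x)=\gamma$ may have no solution or a whole interval of solutions. Chen and Schmeiser (2001), cited below as CS, therefore base their RA algorithms on *crossing roots*, which include points where $\bar y_m$ jumps over the target.

The main results of CS are their Theorems 1 and 2, which give convergence with probability one (w.p.1) of DRA and IRA. Their DRA theorem holds under any of three sets of conditions, each treated by a separate lemma. One of these lemmas is quoted from the theory of M-estimators. The other two are proved in an appendix, much of which is spent showing that a crossing root exists. We replace these lemmas by one observation about closed sets and one short limit argument.

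Section 2 defines the algorithms and compares our argument with earlier ones. Section 3 contains the whole proof. Section 4, which the proof does not use, explains how two assumptions of CS must be read and gives a further result for IRA.

## 2 RETROSPECTIVE APPROXIMATION

Subtracting $\gamma$ from $g$ and $\bar y_m$, we take $\gamma=0$ from now on.

### 2.1 Sample Paths and Crossing Roots

When the same random numbers are used at every $x$, the estimate $\bar y_m$ becomes a function on $\mathbb R$, called a *sample path*. Following CS, we call $x$ a *crossing root* of a function $f:\mathbb R\to\mathbb R$ if one of the following holds:

- $f(x)=0$;
- $f(x)<0$, and $x$ is on the boundary of $\{f>0\}$ or of $\{f=0\}$;
- $f(x)>0$, and $x$ is on the boundary of $\{f<0\}$ or of $\{f=0\}$.

The *crossing set* $C(f)$ consists of these points. A *retrospective root* of $f$ is any element of $C(f)$, chosen by any rule. If $C(f)$ is empty, the retrospective root is $0$ by convention.

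We say that $f$ has the *single-crossing property* if $C(f)$ is empty or

$$C(f)=[x^L,x^U],\qquad x^L=\sup\{x:f(x)<0\},\quad x^U=\inf\{x:f(x)>0\}. \tag{1}$$

This is how CS define their interval condition, in the display preceding their Lemma 4.

### 2.2 RA Algorithms

An RA algorithm uses sample sizes $m_1<m_2<\cdots$ and positive, possibly random, tolerances with $\epsilon_i\to0$ w.p.1. Iteration $i$ has three steps.

**Step 1.** Form a sample path $f_i$ of sample size $m_i$. DRA uses the first $m_i$ inputs of a single stream, so that $f_i=\bar y_{m_i}$. IRA draws a new, independent sample.

**Step 2.** Find a point $x_i$ with $|x_i-r_i|<\epsilon_i$, where $r_i$ is a retrospective root of $f_i$.

**Step 3.** Report the root estimator

$$\bar x_i=x_i\quad\text{(DRA)},\qquad\qquad \bar x_i=\frac{\sum_{j\le i}m_jx_j}{\sum_{j\le i}m_j}\quad\text{(IRA)}.$$

### 2.3 Earlier Convergence Arguments

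The ingredients of our proof have the following sources.

- **Signs at two points.** Trapping an estimator by examining a sample path at $x^*\pm\delta$ is classical. See Huber (1964), Serfling (1980, Section 7.2.1), and van der Vaart (1998, Lemma 5.10). CS use this device for their Lemma 4, and for monotone paths our use of it is the textbook one. The textbook statements concern paths that are monotone, or continuous with one zero. The usual result under uniform convergence (van der Vaart 1998, Theorem 5.9) presupposes an estimator that nearly solves the equation. These statements do not supply a crossing root for a discontinuous, nonmonotone path.

- **Crossings of discontinuous functions.** Groeneboom and Hendrickx (2018, Definition 4.1) call $x$ a zero-crossing of $f$ if every neighborhood of $x$ contains points $u,v$ with $f(u)f(v)\le0$. Lemma 1(a) below shows that this is the same as a crossing root. Lemma 1(b) is the connectedness argument behind the intermediate value theorem.

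- **The proof of CS.** Under uniform convergence, CS fix a tolerance on the function values and transfer it to the $x$-axis with a generalized inverse of $g$. For existence, they construct two extreme points, order them by contradiction, and work through two cases and three subcases. Their Lemma 4 refers back to that construction. Lemma 1 below replaces the construction, and fixing the tolerance on the $x$-axis removes the inverse. Our IRA argument follows theirs, with its two cited results replaced by direct estimates.

Later work treats RA in several dimensions (Pasupathy and Schmeiser 2009), the choice of its parameters (Pasupathy 2010), and smooth optimization (Newton et al. 2021). We know of no proof other than that of CS covering arbitrary crossing roots under all three conditions. Our contribution is to reduce that proof to the single argument below.

## 3 CONVERGENCE OF RA ALGORITHMS

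We first show that the retrospective roots converge, and then pass to the root estimators.

### 3.1 The Retrospective Roots

**Lemma 1** *Let $f:\mathbb R\to\mathbb R$ be any function, and let $N$ and $P$ be the closures of $\{f\le0\}$ and $\{f\ge0\}$, respectively.*

*(a) $C(f)=N\cap P$.*

*(b) If $a<b$ and $f(a)<0<f(b)$, then $C(f)$ meets $[a,b]$.*

**Proof:** (a) A zero of $f$ belongs to both sides. If $f(x)<0$, then $x\in N$, and $x$ lies in neither $\{f>0\}$ nor $\{f=0\}$. So $x$ is on the boundary of one of these two sets exactly when it is in the closure of their union, which is $P$. The case $f(x)>0$ is symmetric.

(b) The closed sets $N$ and $P$ cover $[a,b]$, with $a\in N$ and $b\in P$. Because $[a,b]$ is connected, they have a common point in it. ∎

**Lemma 2** *Let $x^*$ be the unique root of $g$. Let $f_1,f_2,\dots$ be random functions such that, for each fixed $x$, $f_i(x)\to g(x)$ w.p.1. Assume one of the following:*

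*(A) w.p.1, every $f_i$ is nondecreasing;*

*(B) $g$ is nondecreasing, and $\|f_i-g\|:=\sup_x|f_i(x)-g(x)|\to0$ w.p.1;*

*(C) $g(x)$ has the sign of $x-x^*$, and w.p.1 every $f_i$ has the single-crossing property.*

*Then, for any choice of retrospective roots $r_i$ of $f_i$, we have $r_i\to x^*$ w.p.1.*

**Proof:** Fix $\delta>0$ and put $a=x^*-\delta$ and $b=x^*+\delta$. Then $g(a)<0<g(b)$. This is assumed in (C). In the other cases $g$ is nondecreasing, under (A) as a limit of nondecreasing functions, and it has only one root.

Hence, w.p.1, $f_i(a)<0<f_i(b)$ for all large $i$. For these $i$, Lemma 1(b) shows that $C(f_i)$ is nonempty, so $r_i\in C(f_i)$.

We claim that $r_i\le b$ for all large $i$. Under (C), Equation (1) gives $r_i\le x^U\le b$. Otherwise, for every $x\ge b$,

$$f_i(x)\ \ge\ \begin{cases}f_i(b)&\text{under (A)},\\ g(b)-\|f_i-g\|&\text{under (B)}.\end{cases}$$

Each bound is free of $x$ and tends to $g(b)>0$. So for large $i$ the set $\{f_i\le0\}$ lies in $(-\infty,b]$. Its closure lies there too, and contains $r_i$ by Lemma 1(a). This proves the claim.

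Symmetrically, $r_i\ge a$ for all large $i$. Thus $\limsup_i|r_i-x^*|\le\delta$ w.p.1. Taking $\delta=1,\frac12,\frac13,\dots$ completes the proof. ∎

Conditions (A), (B), and (C) cover Lemmas 1, 3, and 4 of CS, respectively. Conditions (B) and (C) restate their assumptions. Their Lemma 1 concerns averages of unbiased observations that are monotone in $x$ (in a common direction; see Section 4.1). Such averages are monotone. Their pointwise convergence is a standing assumption of CS, and for independent, identically distributed inputs it is the strong law of large numbers. The decreasing versions of all three conditions follow by changing signs, because $C(-f)=C(f)$.

### 3.2 The Root Estimators

Theorems 1 and 2 are the theorems with the same numbers in CS.

**Theorem 1** *Suppose that $g$ and the sample paths $\bar y_1,\bar y_2,\dots$, formed from one input stream, satisfy the assumptions of Lemma 2. Then the DRA estimator $\bar x_i$ converges to $x^*$ w.p.1.*

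**Proof:** The subsequence $f_i=\bar y_{m_i}$ inherits the assumptions. By Lemma 2, $|\bar x_i-x^*|\le|r_i-x^*|+\epsilon_i\to0$ w.p.1. ∎

**Theorem 2** *If the retrospective roots of an IRA algorithm satisfy $\sum_j\mathrm E|r_j-x^*|<\infty$, then the IRA estimator $\bar x_i$ converges to $x^*$ w.p.1.*

**Proof:** By monotone convergence, $\sum_j|r_j-x^*|$ has finite mean. It is therefore finite w.p.1, so $r_j\to x^*$ w.p.1. Consequently $e_j:=|x_j-x^*|\le|r_j-x^*|+\epsilon_j\to0$ w.p.1. For $k<i$,

$$|\bar x_i-x^*|\ \le\ \frac{\sum_{j\le k}m_je_j}{\sum_{j\le i}m_j}+\sup_{j>k}e_j. \tag{2}$$

Let $i\to\infty$ and then $k\to\infty$. ∎

## 4 DISCUSSION OF THE ASSUMPTIONS

### 4.1 Monotonicity and Single Crossing

Two phrases in CS admit looser readings than those used above. Under either looser reading Theorem 1 is false, as the following examples show. In both examples $m_i=i$ and $x_i=r_i$.

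*The direction of monotonicity must not depend on the random input.* Let the observations be $y(x;\omega)=\omega x+\arctan x$, where the inputs $\omega$ are independent and equal $\pm1$ with equal probability. Each observation is monotone in $x$ and unbiased for $g(x)=\arctan x$, whose only root is $0$. The sample path is $\bar y_m(x)=\bar\omega_mx+\arctan x$, where $\bar\omega_m$ is the mean of the inputs. W.p.1, $\bar\omega_m$ tends to $0$ and is negative infinitely often. Whenever $-\pi/4<\bar\omega_m<0$, the path is positive at $1$ and tends to $-\infty$ as $x\to\infty$, so it has a root greater than $1$. If these roots are selected, DRA does not converge to $0$.

*The crossing set must be the interval (1), not merely some interval.* Let $g(x)=x$. Set $\bar y_m(x)=0$ on $D_m=m\sqrt2+\mathbb Q$, and $\bar y_m(x)=x$ elsewhere. The sets $D_m$ are pairwise disjoint, so $\bar y_m\to g$ pointwise. Each $D_m$ is dense, so $C(\bar y_m)=\mathbb R$, which is an interval. Yet the exact roots $m\sqrt2$ diverge.

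If the paths are right-continuous, however, any interval will do in (C). Suppose that $f_i(a)<0<f_i(b)$ in the proof of Lemma 2. For small $t\in(0,\delta)$, the path is negative near $a+t$ and positive near $b+t$, so neither point is a crossing root. By Lemma 1(b), the interval $C(f_i)$ meets $[a+t,b+t]$, and hence lies inside it. Thus $|r_i-x^*|\le2\delta$, which suffices. Left-continuous paths are handled symmetrically.

### 4.2 IRA Without the Summability Condition

Lemma 2 does not require nested samples, so it also applies to IRA. What is needed is pointwise convergence along fresh samples, which the Borel–Cantelli lemma provides in the usual way (compare Homem-de-Mello 2003). We use the theorem of Hsu and Robbins (1947): if $Z_1,Z_2,\dots$ are independent and identically distributed with mean zero and finite variance, then $\sum_m\Pr\{|Z_1+\dots+Z_m|>mt\}<\infty$ for every $t>0$.

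**Corollary 1** *Let $x^*$ be the unique root of $g$, and let the sample sizes $m_1<m_2<\cdots$ be deterministic. Suppose that $f_i$ averages $m_i$ independent copies of a nondecreasing random function $y$, where $y(x)$ has mean $g(x)$ and finite variance for every $x$. Then the IRA estimator converges to $x^*$ w.p.1.*

**Proof:** The $m_i$ are distinct, so the Hsu–Robbins theorem gives $\sum_i\Pr\{|f_i(x)-g(x)|>t\}<\infty$ for every $x$ and every $t>0$. By the Borel–Cantelli lemma, $f_i(x)\to g(x)$ w.p.1. Lemma 2 under (A) yields $r_i\to x^*$ w.p.1, and Inequality (2) finishes the proof as before. ∎

The corollary covers cases that Theorem 2 does not. If $y(x)=x-\omega$ with $\omega$ standard normal and $m_i=i$, then $\mathrm E|r_i-x^*|=\sqrt{2/(\pi i)}$, which is not summable.

## 5 CONCLUSIONS

The crossing set of a sample path is the intersection of the closures of $\{f\le0\}$ and $\{f\ge0\}$. With this description, a sign change guarantees a crossing root, and each of the three conditions of CS eventually confines all crossing roots to any given neighborhood of $x^*$. The DRA theorem follows at once, and the IRA theorem needs only its summability assumption and an averaging inequality. The argument relies on the order of the real line, and we make no claim about higher dimensions.
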